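\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Complexity of Team Zero-Sum Games\\ with Limited Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When teammates can correlate their actions freely, a team zero-sum game is a two-player zero-sum game and is solved by linear programming. When they cannot correlate at all, computing a Nash equilibrium is $\PPAD$-complete, already with two players per team. This was shown recently by Anagnostides, Panageas, Sandholm, and Yan, and independently by Bernasconi, Castiglioni, Celli, and Hollender. How much coordination does it take to regain tractability?

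We answer this question for $2$ vs.\ $2$ games with $N$ actions per player. At precision $1/N$, the answer is $\Theta(\log N)$ bits: the problem remains $\PPAD$-complete when teammates share, or communicate, $c\log N$ bits for a constant $c>0$. At exponentially small precision, we also determine the constant. A message of $\log_2N$ bits, enough to name one's action, makes the problem polynomial-time solvable, whereas it is $\PPAD$-complete with $(1-\delta)\log_2N$ bits for every $\delta>0$, under any protocol. As a consequence, optimizing over mixtures of polynomially many strategies need not remove the hardness of min-max optimization.

Both results come from reductions that embed many copies of a game so that, in \emph{every} equilibrium, some copy is played almost without correlation. The first exploits the structure of critical points of low-rank matrix approximation. The second makes each use of correlation consume one value of the signal.
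\end{abstract}

\section{Introduction}

In a team zero-sum game, two groups of players compete, and the members of each group have the same payoff. The only thing that separates such a game from a two-player zero-sum game is that teammates randomize independently. This difference has a large computational cost. Building on the hardness of min-max optimization due to Bernasconi and Castiglioni~\cite{BC}, Anagnostides, Panageas, Sandholm, and Yan~\cite{APSY} and Bernasconi, Castiglioni, Celli, and Hollender~\cite{BCCH} proved that finding an approximate Nash equilibrium of a $2$ vs.\ $2$ game is $\PPAD$-complete. With unrestricted correlation inside each team, the same game is a linear program.

Teams often lie between these extremes. Their members may share a short random seed, or exchange a short message, that the opponents do not see. The same intermediate situation arises by design in algorithms that represent a team's strategy as a mixture of a few product distributions~\cite{FCGS}, or that train a small mixture of generators against a small mixture of discriminators~\cite{AGLMZ}.

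There is reason to hope that a little coordination goes a long way. The hardness comes from the nonconvexity of the set of product distributions, and mixing is the standard cure for nonconvexity. Moreover, coordination can only make the search problem easier. Every Nash equilibrium survives, since the players may ignore their signal, and many new equilibria appear. If a few bits always created an equilibrium that is easy to find, the intractability of team games would be a feature of the extreme model with no coordination. The known reductions do not address this possibility, as they use the independence of teammates to multiply variables.

\subsection{Our results}

We consider $2$ vs.\ $2$ games with $N$ actions per player and payoffs in $[-1,1]$. Before play, each team observes its own \emph{signal}, which takes one of $k=k(N)$ values. With \emph{shared randomness}, the signal is uniformly random. With \emph{communication}, it is a message chosen by one member of the team. Table~\ref{tab:landscape} summarizes the picture.

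\begin{table}[t]
\centering
\caption{Equilibrium computation in $2$ vs.\ $2$ games with $k$ signal values per team. The last row is for communication, and the other rows hold in both models.}
\label{tab:landscape}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Signal values} & \textbf{Precision} & \textbf{Complexity} & \textbf{Reference}\\
\midrule
$k=1$ & $1/\mathrm{poly}(N)$ & $\PPAD$-complete & \cite{APSY,BCCH}\\
\midrule
$k\le N^{c}$ & $1/N$ & $\PPAD$-complete & \textbf{Theorem~\ref{thm:poly}}\\
$k\ge C\epsilon^{-2}\log N$ & $\epsilon$ & $\mathsf{P}$ & \cite{Alt,LY,FS}\\
\midrule
$k\le N^{1-\delta}$ & $2^{-N^2}$ & $\PPAD$-complete & \textbf{Theorem~\ref{thm:sharp}}\\
$k\ge N$ & Exact & $\mathsf{P}$ & Folklore\\
\bottomrule
\end{tabular}
\end{table}

Our first result is that hardness at inverse polynomial precision survives polynomially many signal values. We have not optimized the exponent.

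\begin{theorem}\label{thm:poly}
Let $k\le N^{1/500}$. Computing a $(1/N)$-equilibrium of a $2$ vs.\ $2$ team zero-sum game with $k$ signal values is $\PPAD$-complete, both with shared randomness and with communication.
\end{theorem}

Standard sparsification gives a polynomial-time algorithm once $k\ge C\epsilon^{-2}\log N$ (Section~\ref{sec:upper}). So at precision $\epsilon=1/N$, unless $\PPAD$ has polynomial-time algorithms, the number of bits that a team needs is $\Theta(\log(1/\epsilon))$.

Our second result locates the threshold exactly at high precision. With $N$ messages, one player can tell her teammate her action. The team can then implement any joint distribution, and linear programming finds an exact equilibrium. We show that this trivial protocol is essentially optimal.

\begin{theorem}\label{thm:sharp}
Fix $\delta>0$ and let $k\le N^{1-\delta}$. Computing a $2^{-N^2}$-equilibrium of a $2$ vs.\ $2$ team zero-sum game with $k$ signal values is $\PPAD$-complete. This holds with shared randomness, with communication, and even if the algorithm may choose the distributions of the signals freely.
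\end{theorem}

The last clause covers every interactive protocol in which teammates exchange at most $(1-\delta)\log_2N$ bits. Indeed, conditioned on the transcript, their actions are independent, so the transcript can be treated as the signal.

\paragraph{Implications for min-max optimization}
A common approach to a nonconvex-nonconcave objective $f(x,y)$ is to give each side $k$ particles and run a first-order method on
\[
f_k(x^1,\dots,x^k,y^1,\dots,y^k)=\frac1{k^2}\sum_{r,s\in[k]}f(x^r,y^s);
\]
see, \emph{e.g.}, \cite{AGLMZ,DJMRB}. Theorem~\ref{thm:poly} shows that in the worst case the number of particles must grow polynomially with the dimension before this can help.

\begin{corollary}\label{cor:particles}
Let $k\le N^{1/500}$. Computing a $(1/N)$-first-order stationary point of $f_k$ is $\PPAD$-hard, even when $f:\Delta_N^2\times\Delta_N^2\to[-1,1]$ is a multilinear polynomial of degree $3$.
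\end{corollary}

\subsection{Technical approach}

We use the hardness of the case $k=1$ as a black box. We embed more than $2k$ copies of a hard game and aim to show that both teams play some copy almost independently. There are two obstacles. First, the same random bit can be reused in every copy. Second, linear constraints on a team's joint distribution cannot forbid this reuse, because the average of two feasible product distributions is feasible and needs only one bit. The reuse must be ruled out by the incentives of the team itself, and in every equilibrium, including those in which the team uses its signal badly.

\paragraph{Low-rank approximation}
For Theorem~\ref{thm:poly}, the two teammates choose vectors $x,y\in\R^d$ and receive $x^\top\Lambda y$. The matrix $\Lambda$ is block diagonal with one block per copy, and different blocks have disjoint sets of singular values. Using the tangent approximation of~\cite{APSY}, the opponents impose the penalty $\frac12\norm{\E[xy^\top]}_F^2$. The copies are played in the means of $x$ and $y$, which are tiny. To leading order, then, the team is trying to approximate $\Lambda$ by its covariance matrix, which has rank at most $k$. By a classical observation of Baldi and Hornik~\cite{BH}, every critical point of low-rank approximation is obtained by keeping some of the singular directions. We prove that a robust form of this holds at every equilibrium. Hence the covariance is confined to $k$ blocks. The main difficulty is to exclude equilibria created by the boundary of the strategy sets (Lemma~\ref{lem:indiff}).

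\paragraph{Consuming signal values}
The penalty above needs more than $k^2$ actions, so Theorem~\ref{thm:sharp} calls for a different construction. We arrange the copies in a sequence of rounds, and an action specifies the round in which a player stops. Only a tiny fraction of the probability mass is allowed to pass from one round to the next. The payoffs give this mass to the signal values under which the second teammate is most likely to continue. If a round is played with noticeable correlation, then some signal value loses this competition and is absent from all later rounds. This can happen only $k$ times, and the number of actions is linear in the number of rounds.

\subsection{Further related work}

Von Stengel and Koller~\cite{vSK} initiated the study of a team of independent players facing one adversary. The payoff lost by not correlating was quantified by Basilico, Celli, De Nittis, and Gatti~\cite{BCDG} and by Schulman and Vazirani~\cite{SV}. Farina, Celli, Gatti, and Sandholm~\cite{FCGS} compute optimal team strategies with a bound on the size of the mixture. Brice, Henzinger, and Thejaswini~\cite{BHT} study teams in which each source of randomness is visible to only some members. These works concern what a team can guarantee. We ask for any equilibrium. Against a single adversary, that problem has a fully polynomial-time approximation scheme~\cite{AKPVM}.

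The closest lower bounds concern \emph{sparse} correlated and coarse correlated equilibria, which are mixtures of few product distributions. Foster, Golowich, and Kakade~\cite{FGK} proved hardness in Markov games, and Peng and Rubinstein~\cite{PR} in extensive-form games. A recent preprint~\cite{Sparse} treats normal-form games, in part under the PCP conjecture for $\PPAD$. That line of work concerns games without a two-team structure and a single mixture over all players. Its basic technique is to repeat a game until the history reveals which component of the mixture is in use. Here each team has its own signal and the game must remain team zero-sum, and our games have size polynomial in $k$.

\section{Preliminaries}

\paragraph{Team zero-sum games with signals}
There are four players and one payoff function of their four actions. Players $1$ and $2$ maximize it, and players $3$ and $4$ minimize it. We call players $1$ and $3$ the \emph{leaders} of their teams. The function $k(N)\ge1$ is always assumed to be computable in time polynomial in $N$.

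\begin{definition}\label{def:eq}
A \emph{$k$-signal profile} specifies, for each team, a distribution $w$ on $[k]$ and, for each member of the team and each $s\in[k]$, a mixed action. The teams draw their signals independently, and given the signals the four players randomize independently.

The profile is an \emph{$\epsilon$-equilibrium} if no player can gain more than $\epsilon$ for her team by changing her $k$ mixed actions. It is an $\epsilon$-equilibrium \emph{with shared randomness} if, in addition, both distributions $w$ are uniform. It is an $\epsilon$-equilibrium \emph{with communication} if, in addition, neither leader can gain more than $\epsilon$ by changing her team's $w$ together with her own mixed actions.
\end{definition}

The last two notions are the $\epsilon$-Nash equilibria of the two extended games described in the introduction. An $\epsilon$-Nash equilibrium of the original game, played regardless of a uniform signal, satisfies all three. All our equilibrium problems are therefore in $\PPAD$, even for exponentially small $\epsilon$~\cite{DGP,EY}. Duplicating actions does not affect any of them, so we may always increase $N$.

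\paragraph{The source problem}
A \emph{polymatrix} $2$ vs.\ $2$ game with $n\ge2$ actions per player has payoff $\sum_{i<i'}p_i^\top A_{ii'}p_{i'}$, where $p_i\in\Delta_n$ is the mixed action of player $i$. After padding and rescaling, the result that we start from reads as follows.

\begin{theorem}[{\cite[Theorem 5.4]{APSY}, \cite[Theorem 7.1]{BCCH}}]\label{thm:source}
Given a polymatrix $2$ vs.\ $2$ team zero-sum game with $\norm{A_{ii'}}_F\le1$ for all $i<i'$, and a positive integer $1/\gamma$ in unary, it is $\PPAD$-hard to find a $\gamma$-Nash equilibrium.
\end{theorem}

\paragraph{Tests}
As in the copy gadget of~\cite{APSY}, we let each team enforce linear constraints on the other. A \emph{test} on a team is a real function of the actions of its members. It is \emph{satisfied} if its expectation is at most $0$. Fix a finite list of tests on each team. The list contains the zero test, and each other test is assigned to a member of the team, its \emph{owner}. As part of her action, a leader may name a test on the opposing team. Let $T_1$ and $T_3$ be the values of the tests named by players $1$ and $3$, with value $0$ if no test is named. We use payoffs of the form
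\begin{equation}\label{eq:form}
V=V_0+KT_1-KT_3,\qquad |V_0|\le B,
\end{equation}
where neither the \emph{base payoff} $V_0$ nor any test depends on which tests are named. We state the next lemma, and most later ones, for team $\{1,2\}$. They hold symmetrically for team $\{3,4\}$.

\begin{lemma}\label{lem:tests}
Fix a $k$-signal profile and a class of unilateral deviations, called admissible, that includes all changes of which test is named. Suppose that no admissible deviation gains more than $\eta\le B$ in the payoff $V$.
\begin{enumerate}
\item[(a)] Suppose that an admissible deviation of player $1$ or $2$ leaves $\E T_1$ unchanged, and that every test whose expectation it changes is satisfied afterwards. Then it increases $\E V_0$ by at most $2\eta$.
\item[(b)] Suppose that player $3$ names a test with probability at least $\theta$. Suppose also that each of players $1$ and $2$ has an admissible deviation that satisfies all of that player's tests and changes neither $\E T_1$ nor the expectations of the teammate's tests. Then every test on team $\{1,2\}$ has expectation at most $7B/(\theta K)$.
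\end{enumerate}
\end{lemma}

\begin{proof}
The teams are independent, so $\E T_3=\sum_T\pi_T\,\E T$, where $\pi_T$ is the probability that player $3$ names $T$.

For (a), let $S$ be the set of tests whose expectation changes. Player $3$ could name the zero test in place of those in $S$, so $K\sum_{T\in S}\pi_T\E T\ge-\eta$. After the deviation this sum is at most $0$. Thus $K\E T_3$ increases by at most $\eta$, and the claim follows.

For (b), let $v\ge0$ be the largest expectation of a test. Player $3$ could name a test attaining $v$ whenever she names one, so $K\E T_3\ge K\theta v-\eta$. An owner's deviation changes $\E V_0$ by at most $2B$, so that owner's tests contribute at most $2B+\eta$ to $K\E T_3$. Hence $K\theta v\le4B+3\eta\le7B$.
\end{proof}

\paragraph{Notation}
We write $\Delta_n$ for the probability simplex in $\R^n$. For matrices, $\norm{\cdot}_F$ is the Frobenius norm, $\norm{\cdot}_2$ is the spectral norm, and $\ip{\cdot}{\cdot}$ is the entrywise inner product.

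\section{Hardness at inverse polynomial precision}\label{sec:poly}

In this section, we prove Theorem~\ref{thm:poly}. Fix an instance of Theorem~\ref{thm:source}, let $L=\max\{n,1/\gamma,100\}$, and assume that $k\le L$. Set
\[
m=2L+1,\qquad d=2nm,\qquad \rho=d^{-8},\qquad \xi=d^{-30},\qquad \epsilon=d^{-80},\qquad K=d^{80}.
\]

\subsection{The construction}

We split a vector $x\in\R^d$ into $m$ blocks $x_{[1]},\dots,x_{[m]}\in\R^{2n}$, and let $h_t(x)\in\R^n$ be the first half of $x_{[t]}$. Define
\[
\Lambda=\rho\cdot\mathrm{diag}(\Lambda_1,\dots,\Lambda_m),\qquad
\Lambda_t=\begin{pmatrix}A_{12}&3tI\\3tI&0\end{pmatrix}.
\]
Since $\norm{A_{12}}_2\le1$, the singular values of $\Lambda_t$ lie in $[3t-1,3t+1]$. In particular, $\norm{\Lambda}_2\le2d\rho$. Define $\Lambda'$ in the same way, with $-A_{34}$ in place of $A_{12}$.

Every player $i$ chooses a \emph{move} $x_i\in\{\pm e_1,\dots,\pm e_d\}$. The means of random moves are exactly the vectors in the unit $\ell_1$ ball. Each leader $i\in\{1,3\}$ also names a test and chooses a \emph{tangent} $(a_i,b_i,z_i)$, where $a_i,b_i\in[d]$ and $z_i\in[-1,1]$ is a multiple of $d^{-40}$.

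For each $t\in[m]$, player $i$ owns the following tests: the coordinates of $-h_t(x_i)$, the two functions $\pm(\one^\top h_t(x_i)-\xi)$, and the last $n$ coordinates of $\pm(x_i)_{[t]}$. They are all satisfied exactly when block $t$ of her mean move is $(\xi p,0)$ for some $p\in\Delta_n$. Each leader also owns the tests $d^{-2}-\one[(a_i,b_i)=(a,b)]$ for $a,b\in[d]$.

The payoff is~\eqref{eq:form} with
\begin{align*}
V_0={}&x_1^\top\Lambda x_2-d^2\Bigl(z_3\,x_{1,a_3}x_{2,b_3}-\frac{z_3^2}2\Bigr)
-x_3^\top\Lambda'x_4+d^2\Bigl(z_1\,x_{3,a_1}x_{4,b_1}-\frac{z_1^2}2\Bigr)\\
&+\rho\sum_{t\in[m]}\ \sum_{i\in\{1,2\}}\ \sum_{i'\in\{3,4\}}h_t(x_i)^\top A_{ii'}h_t(x_{i'}).
\end{align*}
We have $|V_0|\le4d^2$ and $|V|\le5K$, and each player has at most $d^{46}$ actions. A leader's tangent and named test interact only with the opposing team. So the expected payoff depends on each of them only through its marginal distribution.

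Fix an $\epsilon$-equilibrium of $V$ with shared randomness or with communication. All deviations that keep $w$ fixed are admissible, with $\eta=\epsilon$. Write $\bar x_i=\E x_i$. For team $\{1,2\}$, let $x^s$ and $y^s$ be the mean moves of players $1$ and $2$ given the signal $s$, and abbreviate $\bar x=\bar x_1$ and $\bar y=\bar x_2$. Define
\[
C=\sum_{s\in[k]}w_s(x^s-\bar x)(y^s-\bar y)^\top,\qquad
Z_{ab}=d^2\,\E\bigl[z_3\one[(a_3,b_3)=(a,b)]\bigr],\qquad G=\Lambda-Z.
\]
Then $\E[x_1x_2^\top]=C+\bar x\bar y^\top$, and $C$ has rank at most $k$. With the opposing team fixed, the part of $\E V$ that depends on the moves of players $1$ and $2$ is
\begin{equation}\label{eq:effective}
\sum_sw_s\bigl((x^s)^\top Gy^s+\ip{\alpha}{x^s}+\ip{\beta}{y^s}\bigr)
\end{equation}
for some vectors $\alpha,\beta\in\R^d$ that do not depend on $s$.

\subsection{Consistency of tests and tangents}

\begin{lemma}\label{lem:consistent}
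For every player $i$ and block $t$, we can compute $p_{i,t}\in\Delta_n$ such that
\[
\norm{(\bar x_i)_{[t]}-(\xi p_{i,t},0)}_1\le d^{-76}.
\]
In particular, $\norm{\bar x_i}_1\le d\xi$. Moreover, $\norm{Z-C}_F\le\xi/2$.
\end{lemma}

\begin{proof}
Each player can satisfy her tests by choosing a suitable mean move and, if she is a leader, a uniform pair $(a_i,b_i)$. By Lemma~\ref{lem:tests}(b), every test has expectation at most $28d^2/K\le\nu:=d^{-77}$. Let $p_{i,t}$ be the positive part of $h_t(\bar x_i)$, normalized to sum to $1$. The distance in the statement is at most $n\nu+(n+1)\nu+n\nu\le d\nu$.

Let $X=\E[x_1x_2^\top]$. Given $(a_3,b_3,z_3)=(a,b,z)$, the tangent term of player $3$ has expectation $\frac{d^2}2\bigl((z-X_{ab})^2-X_{ab}^2\bigr)$. She can keep $(a_3,b_3)$ and replace $z_3$ by the grid point nearest to $X_{a_3b_3}$. Therefore
\[
\E(z_3-X_{a_3b_3})^2\le d^{-80}+2\epsilon/d^2,\qquad\text{and so}\qquad\E|z_3-X_{a_3b_3}|\le2d^{-40}.
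\]
Let $\pi_{ab}$ be the probability that she chooses $(a,b)$. Her tests give $\pi_{ab}\ge d^{-2}-\nu$ for all $(a,b)$, whence $|d^2\pi_{ab}-1|\le d^4\nu$. Since $\sum_{a,b}|X_{ab}|\le1$, we get
\[
\sum_{a,b}|Z_{ab}-X_{ab}|\le2d^{-38}+d^4\nu .
\]
Finally, $\norm{X-C}_F=\norm{\bar x\bar y^\top}_F\le d^2\xi^2$. These errors sum to less than $\xi/2$.
\end{proof}

\subsection{Indifference under the signals}

Let $f^s=Gy^s+\alpha$ and $g^s=G^\top x^s+\beta$ be the payoff vectors that players $1$ and $2$ face under the signal $s$. A best move earns $\norm{f^s}_\infty$ and $\norm{g^s}_\infty$, respectively. We now show that these vectors nearly vanish, as they would at an unconstrained critical point. This is the only step that uses shared randomness or communication, as opposed to an arbitrary $w$.

\begin{lemma}\label{lem:indiff}
Let $\phi=\sum_sw_s\norm{f^s}_\infty$, $\psi=\sum_sw_s\norm{g^s}_\infty$, and $\tau=\ip{G}{C}$. Then
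\[
\norm{C}_F\le d^2\rho,\qquad\tau\le\epsilon,\qquad\phi\le4\epsilon,\qquad\psi\le4\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\bar f$ and $\bar g$ be the averages of $f^s$ and $g^s$ under $w$, and put $\omega=\tau+\epsilon$. Player $1$ can play a best move under every signal. Since $\norm{\bar x}_1\le1/2$, this gives
\[
\phi\le\sum_sw_s\ip{x^s}{f^s}+\epsilon=\omega+\ip{\bar x}{\bar f}\le\omega+\phi/2 .
\]
The same argument applies to player $2$. Hence
\begin{equation}\label{eq:phipsi}
\phi\le2\omega,\qquad\psi\le2\omega .
\end{equation}
In particular, $\omega\ge0$, that is, $\ip{\Lambda-Z}{C}\ge-\epsilon$. By Lemma~\ref{lem:consistent}, $\norm{C}_F^2\le(\norm{\Lambda}_F+\xi)\norm{C}_F+\epsilon$. Thus $\norm{C}_F\le2d^{3/2}\rho+\xi+\sqrt\epsilon\le d^2\rho$.

Next, we claim that
\begin{equation}\label{eq:max}
\norm{f^s}_\infty\le2d\omega\qquad\text{for every }s\in[k].
\end{equation}
With shared randomness, $\norm{f^s}_\infty\le k\phi$, which suffices. With communication, player $1$ can always send $s$ and play a best move, while keeping the marginals of her tangent and her named test. By~\eqref{eq:effective} and the identity $\beta=\bar g-G^\top\bar x$,
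\begin{align*}
\norm{f^s}_\infty&\le\omega+\ip{\bar x}{\bar f}+\ip{\beta}{\bar y-y^s}
=\omega+\ip{\bar x}{f^s}+\ip{\bar g}{\bar y-y^s}
\le\omega+\tfrac12\norm{f^s}_\infty+2\psi .
\end{align*}
So $\norm{f^s}_\infty\le10\omega$, and~\eqref{eq:max} holds in this case too.

Now consider the $k\times k$ matrix $W$ with entries $W_{rs}=w_s(x^r-\bar x)^\top G(y^s-\bar y)$. Its trace is $\tau$, and
\[
(W^2)_{rs}=w_s\,(g^r-\bar g)^\top C^\top(f^s-\bar f).
\]
In absolute value, this is at most $d\norm{C}_F\cdot\norm{g^r-\bar g}_\infty\cdot w_s\norm{f^s-\bar f}_\infty$. These bounds form a nonnegative matrix of rank at most one. Its spectral radius equals its trace and is an upper bound on the spectral radius of $W^2$. By~\eqref{eq:phipsi} and~\eqref{eq:max}, that trace is
\[
d\norm{C}_F\sum_sw_s\norm{g^s-\bar g}_\infty\norm{f^s-\bar f}_\infty\le d^3\rho\cdot4\omega\cdot4d\omega=16\omega^2/d^4 .
\]
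Every eigenvalue of $W$ therefore has modulus at most $4\omega/d^2$, and $\tau\le4k\omega/d^2\le\omega/2$. Since $\omega=\tau+\epsilon$, we conclude that $\omega\le2\epsilon$ and $\tau\le\epsilon$. The remaining bounds follow from~\eqref{eq:phipsi}.
\end{proof}

\subsection{Uncorrelated copies}

Call a block $t$ \emph{clean} for team $\{1,2\}$ if the $t$th block row and the $t$th block column of $Z$ both have spectral norm at most $3\xi/\rho^2$.

\begin{lemma}\label{lem:clean}
All but at most $k$ blocks are clean.
\end{lemma}

\begin{proof}
We have
\[
GC^\top=\sum_sw_sf^s(x^s-\bar x)^\top,\qquad G^\top C=\sum_sw_sg^s(y^s-\bar y)^\top .
\]
By Lemma~\ref{lem:indiff}, both matrices have Frobenius norm at most $8\sqrt d\,\epsilon\le\xi/2$. Write $\Lambda=C+G+(Z-C)$, and recall that $\norm{Z-C}_F\le\xi/2$ and $\norm{C}_F\le1$. It follows that $\Lambda C^\top$ is within $\xi$ of the symmetric matrix $CC^\top$ in Frobenius norm, and that $\Lambda^\top C$ is within $\xi$ of the symmetric matrix $C^\top C$. Consequently, the matrix
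\[
\Lambda\Lambda^\top C-C\Lambda^\top\Lambda=\Lambda(\Lambda^\top C-C^\top\Lambda)+(\Lambda C^\top-C\Lambda^\top)\Lambda
\]
has Frobenius norm at most $4\xi\norm{\Lambda}_2\le\xi$.

The $(t,t')$ block of this matrix is $\rho^2(\Lambda_t\Lambda_t^\top C_{tt'}-C_{tt'}\Lambda_{t'}^\top\Lambda_{t'})$. If $t\ne t'$, then every eigenvalue of $\Lambda_t\Lambda_t^\top$ differs by at least $1$ from every eigenvalue of $\Lambda_{t'}^\top\Lambda_{t'}$. Writing $C_{tt'}$ in orthonormal eigenbases of these two symmetric matrices shows that the block has Frobenius norm at least $\rho^2\norm{C_{tt'}}_F$. Hence the block-diagonal part $C^\circ$ of $C$ satisfies $\norm{C-C^\circ}_F\le\xi/\rho^2$.

Since $C$ has rank at most $k$, Weyl's inequality shows that $C^\circ$ has at most $k$ singular values larger than $\xi/\rho^2$. So $\norm{C_{tt}}_2\le\xi/\rho^2$ for all but at most $k$ blocks. These blocks are clean, because $Z=C^\circ+(C-C^\circ)+(Z-C)$.
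\end{proof}

\subsection{Decoding}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Since $m>2k$, some block $t$ is clean for both teams. We claim that $p_i=p_{i,t}$, for $i\in[4]$, is a $\gamma$-Nash equilibrium of the source game. The reduction can find such a block by trying all of them.

Let $e\in\Delta_n$ be a deviation of player $1$ in the source game. In the new game, let her choose her move independently of the signal, with the mean obtained from $\bar x$ by replacing block $t$ with $(\xi e,0)$. Let $v$ be the change in her mean. It is supported on block $t$, and $\norm{v}_1\le3\xi$. Lemma~\ref{lem:tests}(a) applies and gives
\[
v^\top\Lambda\bar y-v^\top Z\bar y-\tau+\rho\sum_{i\in\{3,4\}}h_t(v)^\top A_{1i}h_t(\bar x_i)\le2\epsilon .
\]
Here $\tau\le\epsilon$ by Lemma~\ref{lem:indiff}. Since $t$ is clean, $|v^\top Z\bar y|\le3\xi\cdot(3\xi/\rho^2)\cdot d\xi=9d^{-73}$. By Lemma~\ref{lem:consistent}, replacing block $t$ of each $\bar x_i$ by $(\xi p_i,0)$ changes the other three terms by at most $6d^{-76}$ in total. Therefore
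\[
\rho\xi^2\,(e-p_1)^\top(A_{12}p_2+A_{13}p_3+A_{14}p_4)\le3\epsilon+9d^{-73}+6d^{-76}\le d^{-72}.
\]
As $\rho\xi^2=d^{-68}$, player $1$ gains at most $d^{-4}\le\gamma$. The argument for player $2$ uses the block column of $Z$, and the other team is symmetric.

Finally, divide the payoffs by $5K$ and pad to $N=d^{161}$ actions, so that $1/N\le\epsilon/(5K)$. Since $d\le L^3$, every $k\le N^{1/500}$ satisfies our assumption $k\le L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Let $f$ be the expected payoff of the game above, as a function of the minimizers' and the maximizers' mixed actions. Each term of $V$ involves at most three players, so $f$ has degree $3$. The function $f_k$ is the expected payoff of a $k$-signal profile with uniform signals. At a $(1/N)$-first-order stationary point, neither side can improve the linearization of $f_k$ by more than $1/N$. Since $f_k$ is affine in the variables of each single player, such a point is a $(1/N)$-equilibrium with shared randomness.
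\end{proof}

\section{A sharp threshold at high precision}\label{sec:sharp}

In this section, we prove Theorem~\ref{thm:sharp}. We make no assumption on the distributions of the signals. Fix an instance of Theorem~\ref{thm:source} and any $k\ge1$. The parameters of this section are
\[
D=2n,\qquad m=2Dk+1,\qquad\kappa=\frac{\gamma}{100Dk^2},\qquad\mu=\kappa^2,\qquad\eta=\mu^{m+2}.
\]

\subsection{The construction}

We first write each within-team payoff as a sum of $D$ products of scalars. Define linear maps $F_i:\R^n\to\R^D$ by
\[
F_1(p)=F_3(p)=\tfrac12(p,0),\qquad F_2(p)=\tfrac12(A_{12}p,\,p),\qquad F_4(p)=\tfrac12(-A_{34}p,\,p).
\]
They send $\Delta_n$ into $[-\frac12,\frac12]^D$, and
\[
4\ip{F_1(p_1)}{F_2(p_2)}=p_1^\top A_{12}p_2,\qquad-4\ip{F_3(p_3)}{F_4(p_4)}=p_3^\top A_{34}p_4 .
\]
Let $Q_i:\R^D\to\R^n$ return twice the first half of a vector if $i$ is a leader, and twice the second half otherwise. Then $Q_iF_i(p)=p$.

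\paragraph{Lanes and plans}
Each player chooses a \emph{lane} $j\in[D]$ and a \emph{plan}. We describe plans in rounds, but they are chosen all at once, and nothing is observed between rounds.
\begin{itemize}
\item In round $0$, a leader either stops or continues. In round $t\in[m]$, if she has not yet stopped, she chooses one of $(-1,\text{stop})$, $(+1,\text{stop})$, and $(+1,\text{continue})$.
\item In round $t\in[m]$, her teammate chooses $+1$ or $-1$, provided that he has chosen $+1$ in all earlier rounds.
\end{itemize}
Each player has $O(m)$ plans. Let $\sigma_{i,t}$ be the sign chosen by player $i$ in round $t$. For $t\in[m+1]$, let $R_{j,t}$ be the event that players $1$ and $2$ both choose lane $j$, player $1$ continues in rounds $0,\dots,t-1$, and player $2$ chooses $+1$ in rounds $1,\dots,t-1$. Define $R'_{j,t}$ likewise for the other team. These events decrease with $t$. For $i\in\{1,2\}$ and $t\in[m]$, put
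\[
X_{i,t}=\mu^{-t}\bigl(\sigma_{i,t}\one[R_{j,t}]\bigr)_{j\in[D]}\in\R^D,
\]
and define $X_{3,t}$ and $X_{4,t}$ using $R'_{j,t}$.

\paragraph{Stages}
The payoff is a weighted sum of $2m+2$ \emph{stages}, each of the form~\eqref{eq:form}. In order, they are the lane stage, filter stage $0$, game stage $1$, filter stage $1$, and so on up to game stage $m$ and filter stage $m$. We list the tests on team $\{1,2\}$; those on the other team are symmetric.
\begin{itemize}
\item \emph{Lane stage.} The base payoff is $0$. Player $i$ owns the tests $1/D-\one[i\text{ chooses lane }j]$ for $j\in[D]$.
\item \emph{Game stage $t$.} The base payoff is
\[
4\mu^{-t}\sum_{j\in[D]}\bigl(\sigma_{1,t}\sigma_{2,t}\one[R_{j,t}]-\sigma_{3,t}\sigma_{4,t}\one[R'_{j,t}]\bigr)
+\sum_{i\in\{1,2\}}\sum_{i'\in\{3,4\}}(Q_iX_{i,t})^\top A_{ii'}(Q_{i'}X_{i',t}).
\]
Player $i$ owns the tests $\pm(\one^\top Q_iX_{i,t}-1)$, the coordinates of $-Q_iX_{i,t}$, and the coordinates of $\pm(X_{i,t}-F_i(Q_iX_{i,t}))$. They are all satisfied exactly when $\E X_{i,t}\in F_i(\Delta_n)$.
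\item \emph{Filter stage $t$.} The leader owns the tests $\pm(\mu^{-t-1}\one[R_{j,t+1}]-1)$ for $j\in[D]$. For $t=0$, the base payoff is $0$. For $t\ge1$, team $\{1,2\}$ pays $1$ to the other team if some $R_{j,t}$ occurs, player $1$ continues in round $t$, and $\sigma_{2,t}=-1$. Team $\{3,4\}$ pays $1$ in the symmetric event.
\end{itemize}
Each leader always names a test for each of the first four stages. For $2\le t\le m$, she names tests for game stage $t$ and filter stage $t$ exactly when her plan stops in round $t-1$. So an action names at most six tests, each from a list of length $O(n)$. The number of actions of each player is therefore $O(Dmn^6)=O(kn^8)$.

\paragraph{Weights}
All base payoffs are bounded by $B=24\mu^{-2m}$. Set $\theta=\mu^m/10$ and $K=7B/(\theta\eta)$. Let $V^0,\dots,V^{2m+1}$ be the stages in order, and let $B'\ge1$ be the largest absolute value that they take. The payoff of the game and the precision are
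\[
U=\sum_{\ell=0}^{2m+1}\lambda^\ell V^\ell,\qquad\epsilon=\lambda^{2m+1}\eta^2,\qquad\text{where }\lambda=\frac{\eta}{8B'} .
\]
Any change of actions changes the contribution of the stages after $\ell$ by at most $\lambda^\ell\eta/2$.

Fix an $\epsilon$-equilibrium of $U$ with $k$ signal values. A deviation is \emph{admissible for stage $\ell$} if it leaves the expectation of every earlier stage unchanged. Such a deviation gains at most $\eta/2+\epsilon/\lambda^\ell\le\eta$ in $V^\ell$. So Lemma~\ref{lem:tests} applies to each stage, and the bound in its part (b) equals $\eta$.

We use two kinds of deviation repeatedly. First, a player who reaches round $t$ may change her plan from round $t$ on. This is admissible for game stage $t$. Second, a leader may switch between $(+1,\text{stop})$ and $(+1,\text{continue})$ in round $t$. This is admissible for filter stage $t$. In both cases, any newly required later choices are made arbitrarily. Neither deviation affects the tests named in the stage in question, because those are named either always or by plans that stop in round $t-1$.

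\subsection{Consistency of the stages}

Let $M_{j,t}=\mu^{-t}\Pr[R_{j,t}]$ and $\bar X_{i,t}=\E X_{i,t}$. When $M_{j,t}>0$, let $c_{j,t}$ be the covariance of $\one[\sigma_{1,t}=1]$ and $\one[\sigma_{2,t}=1]$ conditioned on $R_{j,t}$. The conditional mean of $\sigma_{i,t}$ is $(\bar X_{i,t})_j/M_{j,t}$, and so
\begin{equation}\label{eq:product}
4\mu^{-t}\,\E\bigl[\sigma_{1,t}\sigma_{2,t}\one[R_{j,t}]\bigr]=16M_{j,t}c_{j,t}+\frac{4(\bar X_{1,t})_j(\bar X_{2,t})_j}{M_{j,t}} .
\end{equation}
The event $R_{j,t}$ imposes one condition on each teammate's action. So conditioned on $R_{j,t}$ and the signal, the two signs are independent. In particular, $c_{j,t}$ becomes $0$ if either player draws the sign in lane $j$ and round $t$ independently of the signal.

\begin{lemma}\label{lem:stages}
For both teams, $|M_{j,t}-1|\le\eta$ for all $j\in[D]$ and $t\in[m+1]$. For every player $i$ and $t\in[m]$, we can compute $p_{i,t}\in\Delta_n$ such that
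\[
\norm{Q_i\bar X_{i,t}-p_{i,t}}_1\le3n\eta,\qquad\norm{\bar X_{i,t}-F_i(p_{i,t})}_\infty\le3n\eta .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:tests}(b) to the stages in order, for both teams at once.

In the lane stage, a player can satisfy her tests by choosing a uniform lane. So each player chooses each lane with probability at least $1/D-\eta\ge1/(2D)$. In filter stage $0$, the leader can redraw her lane independently of the signal, with the same marginal. This is admissible, and both teammates are then in lane $j$ with probability at least $1/(4D^2)\ge\mu$. By continuing in round $0$ with a suitable probability in each lane, she satisfies her tests. Hence $|M_{j,1}-1|\le\eta$.

Now let $t\in[m]$. Suppose that $|M_{j,t}-1|\le\eta$ for all $j$, and that each leader names tests for game stage $t$ and filter stage $t$ with probability at least $\theta$. Both statements hold for $t=1$.

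Since $M_{j,t}\ge1/2$, player $i$ can make $\bar X_{i,t}$ equal to any point of $[-\frac12,\frac12]^D$ by drawing her signs in round $t$ independently of the signal. This does not change her teammate's vector. So all tests of game stage $t$ have expectation at most $\eta$. Let $p_{i,t}$ be the normalized positive part of $Q_i\bar X_{i,t}$. It is within $(2n+1)\eta$ of $Q_i\bar X_{i,t}$ in $\ell_1$, and both displayed bounds follow.

In particular, conditioned on $R_{j,t}$, each sign has mean in $[-\frac35,\frac35]$ and takes each value with probability at least $1/5$. So the leader stops in round $t$ with probability at least $\mu^t/10\ge\theta$, as required for the next round.

The leader can redraw her sign in lane $j$ independently of the signal, keeping its mean conditioned on $R_{j,t}$. By~\eqref{eq:product}, this gains $-16M_{j,t}c_{j,t}$ in game stage $t$. Hence $c_{j,t}\ge-\eta$, and
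\[
\Pr[R_{j,t},\ \sigma_{1,t}=\sigma_{2,t}=1]\ge\frac{\mu^t}2\Bigl(\frac1{25}-\eta\Bigr)\ge\mu^{t+1}.
\]
So she can satisfy her tests in filter stage $t$ by continuing with a suitable probability after choosing $+1$. It follows that $|M_{j,t+1}-1|\le\eta$.
\end{proof}

\subsection{Correlation consumes a signal value}

\begin{lemma}\label{lem:consume}
If $c_{j,t}>\kappa k^2$, then there is a signal value $s$ such that
\[
\Pr[s,\ R_{j,t}]>\eta\ge\Pr[s,\ R_{j,t+1}].
\]
Consequently, for each lane $j$, there are at most $k$ rounds $t$ with $c_{j,t}>\kappa k^2$.
\end{lemma}

\begin{proof}
Let $\hat w$ be the distribution of the signal conditioned on $R_{j,t}$. For $u$ in its support, let $\alpha_u$ and $\beta_u$ be the probabilities that players $1$ and $2$ choose $+1$ in round $t$, conditioned on $u$ and $R_{j,t}$. Then
\[
c_{j,t}=\sum_{r,s}\hat w_r\hat w_s\,\alpha_r(\beta_r-\beta_s).
\]
Some pair $(r,s)$ contributes more than $\kappa$. All factors are at most $1$, so
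\begin{equation}\label{eq:pair}
\hat w_r\alpha_r\beta_r>\kappa,\qquad\hat w_s>\kappa,\qquad\beta_s<\beta_r-\kappa\le(1-\kappa)\beta_r .
\end{equation}
In particular, $\Pr[s,R_{j,t}]>\kappa\mu^t/2>\eta$.

Consider filter stage $t$, and let $\ell$ be its index. With the opposing team fixed, the tests named by player $3$ attach some coefficient $\pi\in\R$ to $\one[R_{j,t+1}]$. Let $b_u$ be the probability, given the signal $u$, that player $2$ chooses lane $j$ and reaches round $t$. If player $1$ is in lane $j$ and chooses $+1$ in round $t$ under the signal $u$, then continuing instead of stopping changes the expectation of this stage by
\begin{equation}\label{eq:continue}
b_u\bigl(\pi\beta_u-(1-\beta_u)\bigr)=b_u\bigl((1+\pi)\beta_u-1\bigr).
\end{equation}

We first use $r$ to bound $\pi$. By~\eqref{eq:pair}, the event that the signal is $r$, that $R_{j,t}$ occurs, and that both signs are $+1$ has probability more than $\kappa\mu^t/2$. The part of this event on which player $1$ continues lies in $R_{j,t+1}$, so it has probability at most $2\mu^{t+1}\le\kappa\mu^t/4$. Therefore
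\[
P:=\Pr[r,\ R_{j,t},\ \text{player $1$ chooses $(+1,\text{stop})$ in round $t$}]\ge\kappa\mu^t/4 .
\]
Under the signal $r$ and in lane $j$, she could replace $(+1,\text{stop})$ by $(+1,\text{continue})$. This is admissible and gains $P\cdot((1+\pi)\beta_r-1)$. Hence
\[
(1+\pi)\beta_r\le1+\frac{4\eta}{\kappa\mu^t}\le1+\frac\kappa2 .
\]

We now turn to $s$. By~\eqref{eq:pair}, $(1+\pi)\beta_s\le(1-\kappa)(1+\kappa/2)\le1-\kappa/2$; this also holds trivially if $1+\pi\le0$. Moreover, $b_s\ge\Pr[s,R_{j,t}]\ge\kappa\mu^t/2$. So for $u=s$, the quantity~\eqref{eq:continue} is at most $-\kappa^2\mu^t/4\le-2\eta$.

Thus, under the signal $s$, take any action of player $1$ that chooses lane $j$ and continues in round $t$, and make it stop in that round instead. This leaves the earlier stages unchanged and increases $U$ in expectation by at least $\lambda^\ell(2\eta-\eta/2)\ge\lambda^\ell\eta$. By the equilibrium condition, the probability that the signal is $s$ and she uses such an action is at most $\epsilon/(\lambda^\ell\eta)\le\eta$. In particular, $\Pr[s,R_{j,t+1}]\le\eta$.

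For the last claim, $\Pr[s,R_{j,t}]$ is nonincreasing in $t$. So each of the $k$ signal values crosses the threshold $\eta$ at most once in lane $j$.
\end{proof}

\subsection{Decoding}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The two teams have $2D$ lanes in total, and $m>2Dk$. By Lemma~\ref{lem:consume}, there is a round $t$ in which $c_{j,t}\le\kappa k^2=\gamma/(100D)$ for every lane of both teams. We claim that $p_i=p_{i,t}$, for $i\in[4]$, is a $\gamma$-Nash equilibrium of the source game. As before, the reduction can try all rounds.

Let $e\in\Delta_n$. Let player $1$ draw her signs in round $t$ independently of the signal, so that $\bar X_{1,t}$ becomes $F_1(e)$. By Lemma~\ref{lem:tests}(a) and~\eqref{eq:product},
\[
4\sum_j\frac{(F_1(e)-\bar X_{1,t})_j(\bar X_{2,t})_j}{M_{j,t}}
+\sum_{i\in\{3,4\}}(e-Q_1\bar X_{1,t})^\top A_{1i}Q_i\bar X_{i,t}
\le2\eta+16\sum_jM_{j,t}c_{j,t}\le2\eta+\frac\gamma3 .
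\]
By Lemma~\ref{lem:stages}, the left-hand side is within $60n^2\eta$ of
\[
(e-p_1)^\top(A_{12}p_2+A_{13}p_3+A_{14}p_4).
\]
Since $\eta\le\kappa^6\le\gamma/(200n)^6$, player $1$ gains at most $\gamma$ in the source game. The same argument applies to the other three players.

It remains to check the size. The game has $O(kn^8)$ actions per player. After dividing the payoffs by $2B'$, they lie in $[-1,1]$, and the required precision is $\epsilon/(2B')$, where
\[
\log(2B'/\epsilon)=O\bigl(m^2\log(1/\mu)\bigr)=O\bigl(n^2k^2\log(nk/\gamma)\bigr).
\]
The payoffs are rationals of polynomial bit length. Let $N=(n/\gamma)^{a}$ for a sufficiently large integer $a=a(\delta)$. For every $k\le N^{1-\delta}$, the game has at most $N$ actions per player and $2^{-N^2}\le\epsilon/(2B')$. Padding to exactly $N$ actions completes the reduction.
\end{proof}

\section{Matching algorithms}\label{sec:upper}

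For completeness, we record the upper bounds used in the introduction. They follow directly from known results.

\begin{proposition}
Consider a $2$ vs.\ $2$ game with $N\ge2$ actions per player and payoffs in $[-1,1]$.
\begin{enumerate}
\item[(a)] If $k\ge N$, an exact equilibrium with communication can be computed in time polynomial in $k$ and the size of the game.
\item[(b)] There is a constant $C$ such that, if $k\ge C\epsilon^{-2}\log N$, an $\epsilon$-equilibrium in either model can be computed in time polynomial in $k$ and the size of the game.
\end{enumerate}
\end{proposition}

\begin{proof}
View each team as one player with $N^2$ actions. Suppose that each team's joint distribution guarantees the value of this two-player game to within $\epsilon/2$. Then no deviation, even a joint one, gains more than $\epsilon$.

For (a), compute optimal joint distributions by linear programming. The leader samples her action and sends it, and her teammate plays the conditional distribution. For (b), run $k$ rounds of multiplicative weights against pure best responses. The uniform distribution over the $k$ best responses guarantees the value to within $O(\sqrt{\log N/k})$~\cite{FS}. Do this for each team, and let the signal select one of the $k$ joint actions.
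\end{proof}

\section{Conclusions and future research}

The intractability of team zero-sum games does not depend on teammates being fully independent. At inverse polynomial precision, it persists when they coordinate using a constant fraction of the bits needed to name an action. At exponentially small precision, it persists for every fraction smaller than one.

Several questions remain open. We do not know whether the threshold $N^{1-o(1)}$ already holds at inverse polynomial precision, or whether the bound of roughly $\epsilon^{-2}$ signal values is optimal as a function of $\epsilon$. Theorem~\ref{thm:poly}, unlike Theorem~\ref{thm:sharp}, does not cover arbitrary signal distributions. Finally, our games are not polymatrix, since both constructions let the opponents respond to a team's joint distribution. Can a few shared bits make polymatrix team games tractable?

\end{document}
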